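\documentclass[letterpaper,10pt,onecolumn,conference]{ieeeconf}
\usepackage{amssymb,amsmath,cite}
\allowdisplaybreaks
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{remark}[definition]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}

\title{\huge Lipschitz Abstractions of Generic Switched Linear Subsystems: A Logarithmic Law for the Number of States Saved}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
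A continuous abstraction of a network of switched systems can be assembled from local abstractions, each tied to its subsystem by a simulation function. We determine, to leading order, how many states a local abstraction of a typical discrete-time linear subsystem can save. The subsystem has order $n$, a fixed number $m$ of controls, more than $m$ independent outputs, and a fixed number of internal inputs acting in directions independent of the controls. It switches among at least two generic state matrices along a fixed graph of spectral radius $\varrho$, from a class that includes arbitrary and dwell-time switching. We consider all locally Lipschitz abstractions whose simulation function vanishes somewhere, and prove that they need at least $n-m\log_\varrho n-O(\log\log n)$ states. Whenever the matrix inequalities of Sharifi, Swikir, Noroozi and Zamani are feasible, we construct such an abstraction with $n-m\log_\varrho n+O(1)$ states and the same small-gain data as theirs. The construction has to be nonlinear: linear abstractions in this class save only $O(1)$ states, and those given by their matrix equations save fewer than $2m$. Without switching, the same construction saves a fixed fraction of the states.
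\end{abstract}

\section{Introduction}

Controllers with formal guarantees are often synthesized on finite models, whose size grows exponentially with the dimension of the plant. One therefore tries first to replace the plant by a \emph{continuous abstraction} with fewer states. A simulation function~\cite{GP} bounds the distance between the two output trajectories and shows how to refine an abstract controller. For networks, this step can be carried out one subsystem at a time, under small-gain~\cite{RZ} or dissipativity~\cite{ZA} conditions.

Sharifi, Swikir, Noroozi and Zamani~\cite{source} extended this approach to infinite networks of switched systems; see also the journal version~\cite{journal}. Their compositionality condition does not depend on the number of subsystems. The benefit of the method is thus decided by the number of states saved in each subsystem. For linear subsystems, \cite{source} obtains the local abstraction from matrix equations with a lifting matrix common to all modes. The underlying definition allows much more, including nonlinear abstractions and arbitrary simulation functions. This raises the question of how small a local abstraction can be.

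For a single mode, minimizing the dimension in the matrix equations is the classical dynamic cover problem~\cite{ESG}. For switched systems, realization theory~\cite{PBS} gives the least order of a linear model with the same input-output map, and reduction methods are available for restricted switching~\cite{BPWL} and with input-dependent error bounds~\cite{PWL}. These results apply the same input to both models. They give no lower bound for abstractions, where a feedback interface helps the plant to follow the model. Recent work on abstractions~\cite{Samari,Huang} gives further constructions for unswitched systems. We know of no earlier lower bound that applies to nonlinear abstractions of switched subsystems.

This paper answers the question for generic state matrices, under Assumptions~\ref{ass:graph} and~\ref{ass:rank} on the switching graph and on the input and output matrices. We consider locally Lipschitz abstractions whose simulation function has a zero. When the matrix inequalities of~\cite{source} are feasible, the largest number of states that can be saved is
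\[
 m\,\frac{\log n}{\log\varrho}+O(\log\log n).
\]
Here $n$ is the order of the subsystem, $m$ is the number of controls, and $\log\varrho$ is the entropy of the switching signals. The numbers of inputs and the graph are fixed as $n$ grows. The equations of~\cite{source} save fewer than $2m$ states. Their saving can therefore be improved by an unbounded factor, but no abstraction in this class saves a fixed fraction of the states.

Our construction combines a sliding-mode feedback~\cite{Utkin} with scheduling on recent modes, an idea familiar from path-dependent control~\cite{LD}. For the lower bound, we track the linear constraints that an abstraction imposes on variations of the concrete state. The controls create at most $m$ constraints per step. Under random switching, once there are substantially more than $m\log_\varrho n$ constraints, more than $m$ are usually destroyed per step. The proof uses a dimension count, together with the strong convergence of random unitary matrices~\cite{CGV} to handle degenerate constraints.

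{\it Notation:} We write $|\cdot|$ for the Euclidean norm, the length of a word and the cardinality of a set, and $\|\cdot\|$ for the operator norm. For a subspace $\X\subset\R^n$, the space of row vectors annihilating $\X$ is $\X^\perp$. A property of a tuple of real matrices is \emph{generic} if it holds outside a proper algebraic subset, hence on an open set of full measure. We use the standard facts that projections do not increase the dimension of a semialgebraic set, and that a semialgebraic set of positive codimension lies in a proper algebraic subset~\cite[Sec.~2.8]{BCR}. Constants in $O(\cdot)$, and the meaning of ``large $n$'', depend only on the labelled switching graph and the numbers of inputs.

\section{System Description}

We consider one subsystem of a finite or infinite network,
\begin{equation}\label{eq:sys}
\Sigma:\quad x^+=A_sx+B_su+D_sw,\qquad y=C_sx .
\end{equation}
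Here $x\in\R^n$ is the state, $u\in\R^m$ is the control, and the internal input $w\in\R^d$ collects outputs of the neighbors, with $m,d\ge1$. The mode $s$ follows a path in a finite directed graph with vertex set $S$. We write $s\to s'$ if $s'$ may follow $s$.

Each mode has a label $\bar s\in\{1,\dots,r\}$, and every label occurs. The matrices in~\eqref{eq:sys} depend only on the label. We index them by modes or by labels as convenient, and put $A=(A_1,\dots,A_r)$.

\begin{assumption}\label{ass:graph}
The graph is strongly connected and $r\ge2$. The successors of each mode $s$ have distinct labels, and one of them has the label $\bar s$.
\end{assumption}

Some mode then has two successors, so the adjacency matrix has spectral radius $\varrho>1$. Arbitrary switching is given by the complete graph with loops on $r$ modes, and has $\varrho=r$. A dwell time $\tau$ is given by the modes $(j,i)$, $1\le i\le\tau$, with label $j$, and the edges $(j,i)\to(j,\min\{i+1,\tau\})$ and $(j,\tau)\to(j',1)$ for $j'\ne j$. In that case $\varrho^\tau=\varrho^{\tau-1}+r-1$.

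\begin{assumption}\label{ass:rank}
For each label $j$, the matrix $E_j:=[B_j\ D_j]$ has rank $\mu:=m+d$, and $\rank C_j>m$.
\end{assumption}

A word is \emph{admissible} if it is the label sequence of a path. Let $\W_k$ be the set of admissible words of length $k$, where $\W_0$ contains only the empty word. Let $\phi$ be a positive right eigenvector of the adjacency matrix. Parry's Markov chain~\cite{Parry} takes the edge $s\to s'$ with probability $\phi_{s'}/(\varrho\phi_s)$. A path with $k$ edges from $s$ to $s''$ then has probability $\phi_{s''}/(\varrho^k\phi_s)$. Since labels determine a path from its first mode, there is a constant $\gamma$ such that, for every $k$ and every word $a$,
\begin{equation}\label{eq:parry}
\gamma^{-1}\varrho^k\le|\W_k|\le\gamma\varrho^k,\qquad
\Pr[\text{the next $k$ labels spell $a$}\mid\text{the path so far}]\le\gamma\varrho^{-k}.
\end{equation}

\section{Abstractions for Switched Subsystems}

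In this section we recall the local simulation functions of~\cite[Sec.~IV]{source} and state the main result.

\begin{definition}\label{def:abs}
A system
\[
\hat\Sigma:\quad\hat x^+=\hat f_s(\hat x,\hat w,\hat u),\qquad \hat y=\hat h_s(\hat x),
\]
with $\hat x\in\R^{\hat n}$, $\hat w\in\R^d$ and $\hat u\in\R^{\hat m}$, is an \emph{abstraction} of $\Sigma$ if there are functions $V_s:\R^n\times\R^{\hat n}\to[0,\infty)$ and constants $p,q\ge1$, $\alpha,\rho_{\rm int},\rho_{\rm ext}>0$, $\lambda\in(0,1)$ with the following properties. For all $s,x,\hat x$,
\begin{equation}\label{eq:out}
\alpha|C_sx-\hat h_s(\hat x)|^p\le V_s(x,\hat x).
\end{equation}
For all $s\to s'$ and all $x,\hat x,\hat w,\hat u$ there is $u$ such that, for all $w$,
\begin{equation}\label{eq:dec}
V_{s'}(x^+,\hat x^+)\le(1-\lambda)V_s(x,\hat x)+\rho_{\rm int}|w-\hat w|^p+\rho_{\rm ext}|\hat u|^q .
\end{equation}
The abstraction is \emph{regular} if all $\hat f_s,\hat h_s$ are locally Lipschitz and some $V_s$ vanishes at some point. It is \emph{linear} if all $\hat f_s,\hat h_s$ are linear. It \emph{saves} $n-\hat n$ states.
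\end{definition}

We let $u$ depend on $\hat w$ because the interface constructed in~\cite{source} does so. Our lower bounds hold all the more if this dependence is forbidden. No continuity is required of $V_s$ or of the choice of $u$, and $u$ may depend on the next mode.

The construction of~\cite[Sec.~IV-A]{source} has two ingredients. The first consists of $\kappa\in(0,1)$ and matrices $M_s\succ0$ and $K_s$ such that, for all $s\to s'$,
\begin{equation}\label{eq:lmi}
C_s^\top C_s\preceq M_s,\qquad 3(A_s+B_sK_s)^\top M_{s'}(A_s+B_sK_s)\preceq(1-\kappa)M_s .
\end{equation}
These inequalities are feasible for all $A$ in a nonempty open set, for example when $\max_j\|A_j\|^2<1/3$. The second ingredient is a solution, with $P\in\R^{n\times\hat n}$, of
\begin{equation}\label{eq:match}
A_sP=P\hat A_s-B_sQ_s,\qquad D_s=P\hat D_s-B_sT_s,\qquad C_sP=\hat C_s .
\end{equation}
Together they give a regular linear abstraction with
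\begin{equation}\label{eq:const}
p=q=2,\qquad \alpha=1,\qquad\lambda=\kappa,\qquad\rho_{\rm int}=3\max_{s\to s'}\|M_{s'}^{1/2}D_s\|^2 .
\end{equation}

\begin{theorem}\label{thm:main}
Fix $m,d\ge1$ and a labelled graph satisfying Assumption~\ref{ass:graph}. There are constants $c_0,n_0$ such that, for every $n\ge n_0$ and all $B_j,C_j,D_j$ satisfying Assumption~\ref{ass:rank}, the following hold for generic $A$.
\begin{enumerate}
\item[(a)] If~\eqref{eq:lmi} is feasible, there is a regular abstraction with the constants~\eqref{eq:const} and
\[\hat n\le n-m\log_\varrho n+c_0 .\]
\item[(b)] Every regular abstraction has
\[\hat n\ge n-m\log_\varrho n-c_0\log\log n .\]
\item[(c)] Every regular linear abstraction saves at most $c_0$ states. Every solution of~\eqref{eq:match} has $n-\hat n<rm/(r-1)\le2m$.
\end{enumerate}
\end{theorem}

\begin{remark}
Neither half of Assumption~\ref{ass:rank} can simply be dropped. If $\im D_j\subset\im B_j$ for all $j$, then $P=0$ solves~\eqref{eq:match}. If $C_j=C$ has $m$ rows and all $CB_j$ are invertible, then $V_s=|Cx|^2$ and $u=-(CB_s)^{-1}C(A_sx+D_s\hat w)$ make $\hat y=0$ an abstraction. In both cases the controls can cancel the influence of the neighbors on the output.
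\end{remark}

\section{Construction of Abstractions and Simulation Functions}\label{sec:con}

In this section we prove part~(a). Generic $A_j$ are invertible. We put $G_j=A_j^{-1}$ and $G=(G_1,\dots,G_r)$, and note that genericity in $A$ and in $G$ are equivalent. For a word $a=j_1\cdots j_k$, set
\[
G_a=G_{j_1}\cdots G_{j_k},\qquad H_a=G_aE_{j_k}.
\]
For the empty word, $G_a=I$.

Let $\W^+_k$ be the set of nonempty words of length at most $k$ that consist of an admissible word followed by zero or more letters $1$. Let $L$ be the largest integer with
\begin{equation}\label{eq:L}
\mu\,(r+|\W_L^+|)\le n .
\end{equation}
We have $|\W_k|\le|\W_k^+|\le\sum_{i\le k}(k-i+1)|\W_i|$ for $k\ge1$. Hence~\eqref{eq:parry} gives $L=\log_\varrho n+O(1)$.

\begin{lemma}\label{lem:col}
For generic $A$, the columns of all the matrices $H_a$, $a\in\W_L^+$, are linearly independent modulo $\mathcal E:=\sum_j\im E_j$.
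\end{lemma}
\begin{proof}
Failure is an algebraic condition on $G$, so one example suffices, and it need not be invertible. By~\eqref{eq:L}, there are $n\times\mu$ matrices $\tilde H_a$, $a\in\W_L^+$, whose columns are independent modulo $\mathcal E$. We may therefore prescribe $G_jE_j=\tilde H_j$, and $G_j\tilde H_a=\tilde H_{ja}$ whenever $a,ja\in\W_L^+$. The set $\W_L^+$ is closed under taking nonempty suffixes, so $H_a=\tilde H_a$.
\end{proof}

The abstraction below describes a subspace of codimension $mL$ that moves with the last $L-1$ modes. One additional state stores these modes.

\begin{theorem}\label{thm:con}
Suppose that $L\ge2$, the $A_j$ are invertible, the conclusion of Lemma~\ref{lem:col} holds, and~\eqref{eq:lmi} is feasible. Then $\Sigma$ has a regular abstraction of dimension $n-mL+1$ with the constants~\eqref{eq:const}. Its interface does not use the next mode.
\end{theorem}
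\begin{proof}
\emph{Step 1: the constraints.} By Lemma~\ref{lem:col}, we can choose $F\in\R^{m\times n}$ freely on $\mathcal E$ and on the columns of the $H_a$. We choose it so that all $FB_j$ are invertible and, for $a\in\W_L^+$,
\begin{equation}\label{eq:F}
FH_a=0\quad\text{if }|a|<L,\qquad FH_a=[I\ \ 0]\quad\text{if }|a|=L .
\end{equation}
Put $\Pi_s=I-B_s(FB_s)^{-1}F$, so that $F\Pi_s=0$.

A \emph{history} is a path $\eta=(s_{L-1}\to\dots\to s_1)$. Let $F^\eta\in\R^{mL\times n}$ have the block rows
\[
F^\eta_0=F,\qquad F^\eta_i=FG_{s_i}\cdots G_{s_1}\quad(1\le i<L).
\]
If $s_1\to s$, we say that $\eta$ precedes $s$, and write $\eta s$ for the history obtained by appending $s$ and deleting $s_{L-1}$. For $i\ge1$ we have $F_i^{\eta s}=F^\eta_{i-1}G_s$, and $F_i^{\eta s}E_s=0$ by~\eqref{eq:F}. Consequently
\begin{equation}\label{eq:shift}
F^{\eta s}\,\Pi_s\,[A_s\ \ D_s]=[JF^\eta\ \ 0],
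\end{equation}
where $J$ shifts the block rows down by one and inserts a zero block on top.

Let $N=[G_1^LB_1\ \ G_1^{L-1}B_1\ \cdots\ G_1B_1]$. By~\eqref{eq:F}, each $F^\eta N$ is block lower triangular with identity diagonal blocks. In particular, $N$ has rank $mL$.

\emph{Step 2: storing the history.} Number the histories by consecutive integers $\iota(\eta)$, in the lexicographic order of $(s_1,\dots,s_{L-1})$. Call $\iota(\eta)$ a \emph{knot} of $s$ if $\eta$ precedes $s$. At the knots of $s$, define
\[
F_s(\iota(\eta))=F^\eta,\qquad g_s(\iota(\eta))=\iota(\eta s).
\]
Extend both functions to $\R$, affinely between neighboring knots and constantly beyond the extreme knots.

The map $\eta\mapsto\eta s$ is nondecreasing. Its range consists of all histories ending in $s$, because every mode has a predecessor. These histories have consecutive numbers, and each of these numbers is a knot of every successor $s'$ of $s$. Thus $g_s$ sends neighboring knots of $s$ to equal or neighboring knots of $s'$. It follows that $F_{s'}\circ g_s$ is affine between neighboring knots of $s$, and~\eqref{eq:shift} extends to
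\begin{equation}\label{eq:shift2}
F_{s'}(g_s(\theta))\,\Pi_s\,[A_s\ \ D_s]=[JF_s(\theta)\ \ 0]\qquad(\theta\in\R,\ s\to s').
\end{equation}

Fix $\Xi\in\R^{(n-mL)\times n}$ with kernel $\im N$. The matrix $F_s(\theta)N$ is still triangular with unit diagonal, so $\Xi$ maps $\ker F_s(\theta)$ bijectively onto $\R^{n-mL}$. Let $P_s(\theta)$ be the inverse of this bijection. If $\Xi P_0=I$, then
\[
P_s(\theta)=\big(I-N(F_s(\theta)N)^{-1}F_s(\theta)\big)P_0,
\]
which is bounded and Lipschitz in $\theta$.

\emph{Step 3: the abstraction.} Take $\hat x=(\theta,\xi)\in\R\times\R^{n-mL}$ and any matrices $\hat B_s,R_s$ of suitable sizes. Write $\varepsilon=x-P_s(\theta)\xi$ and $\chi=A_sP_s(\theta)\xi+D_s\hat w$. Define
\begin{gather*}
\theta^+=g_s(\theta),\qquad\xi^+=\Xi\Pi_s\chi+\hat B_s\hat u,\qquad\hat y=C_sP_s(\theta)\xi,\\
V_s=\varepsilon^\top M_s\varepsilon,\qquad u=K_s\varepsilon-(FB_s)^{-1}F\chi+R_s\hat u .
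\end{gather*}
The first inequality in~\eqref{eq:lmi} gives~\eqref{eq:out}. By~\eqref{eq:shift2}, $\Pi_s\chi\in\ker F_{s'}(\theta^+)$, and so $P_{s'}(\theta^+)\Xi\Pi_s\chi=\Pi_s\chi$. Therefore
\[
x^+-P_{s'}(\theta^+)\xi^+=(A_s+B_sK_s)\varepsilon+D_s(w-\hat w)+\big(B_sR_s-P_{s'}(\theta^+)\hat B_s\big)\hat u .
\]
The squared $M_{s'}$-norm of this sum is at most three times the sum of the squared norms of its terms. The second inequality in~\eqref{eq:lmi} and the boundedness of $P_{s'}$ now give~\eqref{eq:dec} with the constants~\eqref{eq:const}. All maps are locally Lipschitz, and $V_s$ vanishes at the origin.
\end{proof}

Since $L=\log_\varrho n+O(1)$, this proves Theorem~\ref{thm:main}(a).

\begin{remark}
The small-gain operator of~\cite{source} is determined by the interconnection graph and the constants $\alpha,\lambda,\rho_{\rm int}$ of the subsystems. It is therefore unchanged when the abstractions of Theorem~\ref{thm:con} replace those given by~\eqref{eq:match}. The uniform bound on $\rho_{\rm ext}$ required there holds, for instance, if the network consists of copies of finitely many subsystems.
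\end{remark}

\begin{remark}\label{rem:lti}
Lemma~\ref{lem:col} and the construction also apply to a single mode. Then $\theta$ is unnecessary and~\eqref{eq:L} gives $L=\lfloor n/\mu\rfloor-1$. The result is a linear abstraction that saves $mL\ge mn/(m+d)-2m$ states. The obstruction in Theorem~\ref{thm:main}(b) is thus caused by switching.
\end{remark}

\section{Lower Bounds on the Dimension of Abstractions}

In this section we prove parts~(b) and~(c). For a space $\Z$ of row vectors and a label $j$, put
\[
\T_j\Z=\{zG_j:\ z\in\Z,\ zH_j=0\}.
\]
If the rows in $\Z$ annihilate $x$, then those in $\T_j\Z$ annihilate $x^+$ for all $u$ and $w$. For a word $a$, the space $\T_a\Z\subset\Z G_a$ is obtained by applying these operations in the order of the letters of $a$. Each $\T_j$ lowers dimension by at most $\mu$. It also preserves inclusions and does not increase their codimension.

\subsection{From abstractions to subspaces}

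\begin{lemma}\label{lem:pi}
For generic $A$, every regular abstraction admits locally Lipschitz maps $\pi_s:\R^{\hat n}\to\R^n$ such that $V_s(x,\hat x)=0$ implies $x=\pi_s(\hat x)$. If the abstraction is linear, so are the $\pi_s$.
\end{lemma}
\begin{proof}
Fix a label $j$. Consider pairs consisting of a complex line $\C x\subset\ker C_j$ and a number $\zeta\in\C$. They form a variety of dimension at most $n-m-1$. For each pair, $(A_j-\zeta I)x\in\im B_j$ imposes $n-m$ independent affine conditions on $A_j\in\C^{n\times n}$. Hence generic $A_j$ admits no such pair.

Put $\mathcal N_0=\ker C_j$ and $\mathcal N_{k+1}=\ker C_j\cap A_j^{-1}(\mathcal N_k+\im B_j)$. This decreasing sequence is stationary from $k=n$ on. Thus $\mathcal N_n$ is invariant under $A_j+B_jK$ for some $K$. An eigenvector would give an excluded pair, so $\mathcal N_n=\{0\}$. In other words, for constant label $j$ and $w=0$, the equalities $y(0)=\dots=y(n)=0$ force $x(0)=0$, whatever the controls are. By linearity, $x(0)$ is a fixed linear function of $y(0),\dots,y(n)$ on all such trajectories.

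Now let $V_s(x,\hat x)=0$. Follow the path from $s$ with constant label, taking $w=\hat w=0$ and $\hat u=0$. The controls given by~\eqref{eq:dec} keep the simulation function at zero, so $y(k)=\hat y(k)$ by~\eqref{eq:out}. Each $\hat y(k)$ is a locally Lipschitz function of $\hat x$, and a linear one if the abstraction is linear.
\end{proof}

\begin{lemma}\label{lem:lin}
Let $A$ be generic, and consider a regular abstraction with $V_{s_0}(x_0,\hat x_0)=0$. For every finite horizon there are subspaces $\Z_\sigma\subset\R^{1\times n}$, indexed by the paths $\sigma$ from $s_0$ within that horizon, such that $\dim\Z_\sigma\ge n-\hat n-m$ and, for each extension $\sigma s$ of $\sigma$ by one mode,
\begin{equation}\label{eq:game}
\T_{\bar s}\Z_\sigma\subset\Z_{\sigma s}\quad\text{with codimension at most }m .
\end{equation}
\end{lemma}
\begin{proof}
We work with paths up to one step beyond the horizon. Let $\omega=(w_0,w_1,\dots)$ be a sequence of internal inputs of the corresponding finite length. For $\sigma=(s_0,\dots,s_k)$, let $\hat x_\sigma(\omega)$ be the abstract state at time $k$, starting from $\hat x_0$ with internal input $\omega$ and $\hat u=0$. Put $x_\sigma=\pi_{s_k}\circ\hat x_\sigma$. By induction, \eqref{eq:dec} and Lemma~\ref{lem:pi} give $V_{s_k}(x_\sigma,\hat x_\sigma)=0$ and
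\begin{equation}\label{eq:traj}
x_{\sigma s}(\omega)-A_{s_k}x_\sigma(\omega)-D_{s_k}w_k\in\im B_{s_k}.
\end{equation}

The finitely many maps $x_\sigma,\hat x_\sigma$ are locally Lipschitz. By Rademacher's theorem, there is a point $\omega$ at which all are differentiable. Let $\X_\sigma$ be the image of the derivative of $x_\sigma$ there. Since $\pi_{s_k}$ is locally Lipschitz, this derivative vanishes on the kernel of the derivative of $\hat x_\sigma$. Hence $\dim\X_\sigma\le\hat n$.

The map $x_\sigma$ does not depend on $w_k$. Differentiating~\eqref{eq:traj} therefore gives
\[
\X_{\sigma s}+\im B_{s_k}=A_{s_k}\X_\sigma+\im E_{s_k}.
\]
Let $\Z_\sigma$ be the annihilator of this space. The left side shows that $\Z_\sigma$ has codimension at most $m$ in $\X_{\sigma s}^\perp$, which gives the dimension bound. The right side, written for the path $\sigma s$, shows that $\Z_{\sigma s}=\T_{\bar s}(\X_{\sigma s}^\perp)$. This proves~\eqref{eq:game}.
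\end{proof}

\subsection{Two properties of generic modes}

For large $n$, set
\[
t=\lceil2\log_\varrho L\rceil,\qquad\ell=L+5t,\qquad\bar c=\mu(\ell+1).
\]
Then $t=O(\log\log n)$ and $\bar c=O(L)=O(\varrho^{t/2})$.

A subspace with basis $z_1,\dots,z_c$ is \emph{free} if the rows $z_iG_v$, for $1\le i\le c$ and $v\in\W_0\cup\dots\cup\W_t$, are linearly independent. This property does not depend on the basis, and it passes to subspaces. A word $bj\in\W_{t+L+1}$ with last letter $j$ is \emph{deficient} for a subspace $\Y$ if
\[
\dim\T_b\Y\ge\mu\qquad\text{and}\qquad(\T_b\Y)H_j\ne\R^{1\times\mu}.
\]
Thus the last letter of a deficient word destroys fewer than $\mu$ constraints, although at least $\mu$ are present.

\begin{proposition}\label{prop:def}
For generic $A$, every free subspace of dimension $c$ has at most $cn$ deficient words.
\end{proposition}
\begin{proof}
Let $\Omega\subset\R^{rn^2}\times\R^{c\times n}$ be the open set of pairs $(G,Y)$ such that the $G_j$ are invertible, the conclusion of Lemma~\ref{lem:col} holds, and the rows of $Y$ are a basis of a free subspace $\Y$. We claim that
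\[
\Phi(G,Y)=(YH_a)_{a\in\W_1\cup\dots\cup\W_{t+L+1}}
\]
is a submersion on $\Omega$.

Fix one of these words and write it as $a=vjv'$, with $|v|\le t$ and $|v'|\le L$. By freeness, there is $X\in\R^{n\times c}$ with $YG_vX=I$ and $YG_{\tilde v}X=0$ for all other admissible $\tilde v$ of length at most $t$. If $v'$ is nonempty, Lemma~\ref{lem:col} gives $X'\in\R^{\mu\times n}$ with $X'H_{v'}=I$ that annihilates $\mathcal E$ and all other $H_{\tilde v'}$, $\tilde v'\in\W_L^+$. If $v'$ is empty, we only require $X'E_j=I$.

Given $\Delta\in\R^{c\times\mu}$, vary $G_j$ in the direction $X\Delta X'$. The derivative of $YH_{\tilde a}$ is
\[
\sum_{\tilde a=\tilde vj\tilde v'}(YG_{\tilde v}X)\,\Delta\,(X'H_{\tilde v'}),
\]
where $H_{\tilde v'}$ means $E_j$ if $\tilde v'$ is empty. A term vanishes if $|\tilde v|<|v|$ or $|\tilde v'|<|v'|$. If $|\tilde a|\le|a|$, any remaining term has $|\tilde v|=|v|$ and $|\tilde v'|=|v'|$, and it vanishes unless $\tilde a=a$. So this variation changes the block of $a$ by $\Delta$ and, to first order, fixes all other blocks of words of length at most $|a|$. This triangular structure proves the claim.

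Deficiency can be read from $\Phi$. Let $\mathcal K_b\subset\R^{1\times c}$ be the common left kernel of the blocks $YH_v$, where $v$ runs over the nonempty prefixes of $b$. Then $\T_b\Y=\mathcal K_bYG_b$. Hence $bj$ is deficient exactly when $\dim\mathcal K_b\ge\mu$ and $\mathcal K_b(YH_{bj})\ne\R^{1\times\mu}$. Once the blocks of all shorter words are fixed, this confines the block of $bj$ to a proper algebraic subset.

The deficiency of $cn+1$ given words therefore defines a semialgebraic set of codimension at least $cn+1$ in the target of $\Phi$. Its preimage in $\Omega$ has dimension less than $rn^2$, and so does the projection of this preimage to $G$. Taking the finite union over $c$ and over the sets of words completes the proof.
\end{proof}

An abstraction need not produce free subspaces. Indeed, the constraints in Section~\ref{sec:con} include both $F$ and $FG_{s_1}$. We show next that most short words move any small subspace to a free one. It is enough to exhibit one complex tuple with this property, and we use unitary matrices.

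Let $\Ball_k$ be the set of elements of reduced length at most $k$ in the free group on $r$ generators. An $r$-tuple $U$ of unitary matrices defines a representation $g\mapsto U_g$. For a finite sum $f=\sum_gf_g\otimes g$ with square matrix coefficients, put $f(U)=\sum_gf_g\otimes U_g$. Let $\|f\|_{\rm reg}$ be the corresponding norm in the left regular representation. We use two known results.
\begin{enumerate}
\item[(F1)] \emph{Haagerup's inequality}~\cite{Haagerup}. If $f$ has scalar coefficients and is supported on elements of length $k$, then $\|f\|_{\rm reg}\le(k+1)(\sum_g|f_g|^2)^{1/2}$.
\item[(F2)] \emph{Strong convergence in degree one}~\cite[Thm.~1.5]{CGV}. There is $c_r>0$, depending only on $r$, with the following property. Let $U$ consist of independent Haar unitary $n\times n$ matrices. Let $\epsilon\in[1/(c_r\sqrt n),1]$ and $\beta=c_rn\epsilon^2/\log^2(n\epsilon^2)$. If $f\neq0$ is supported on $\Ball_1$ and its coefficients have size at most $e^\beta$, then
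\[
\Pr\big[\|f(U)\|\ge(1+\epsilon)\|f\|_{\rm reg}\big]\le\frac{n}{c_r\epsilon}\,e^{-\beta}.
\]
\end{enumerate}
Our polynomials have a degree that grows with $n$. We reduce it by the known linearization trick for unitaries~\cite{Pisier,BC}, and include the estimates that we need.

\begin{lemma}\label{lem:unit}
For large $n$ there is an $r$-tuple $U$ of unitary $n\times n$ matrices such that, uniformly over unit rows $z,z'\in\C^{1\times n}$,
\[
\sum_{g\in\Ball_{10t}}|zU_gz'^*|^2=O(t^3).
\]
\end{lemma}
\begin{proof}
We first describe a step that halves the degree. Let $f$ be supported on $\Ball_{2k}$, and put $\tilde f=\left[\begin{smallmatrix}0&f\\f^*&0\end{smallmatrix}\right]$. In every unitary representation, $\tilde f$ is self-adjoint, has symmetric spectrum, and has the same norm as $f$. Write
\[
\tilde f=\sum_{g,h\in\Ball_k}\Theta_{gh}\otimes g^{-1}h,
\]
dividing each coefficient equally among the pairs that represent its group element. The block matrix $\Theta$ is Hermitian. Its blocks have norm at most $\|f\|_{\rm reg}$, so $\|\Theta\|\le|\Ball_k|\,\|f\|_{\rm reg}$.

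Let $f'$ be the product of $(\Theta+\|\Theta\|I)^{1/2}$ with the column $(I\otimes h)_{h\in\Ball_k}$, padded with zero columns to make its coefficients square. It is supported on $\Ball_k$, and its coefficient size is $2|\Ball_k|$ times that of $f$. Apart from the padding, $f'^*f'=\tilde f+\vartheta I$, where $\vartheta=|\Ball_k|\,\|\Theta\|\le|\Ball_k|^2\|f\|_{\rm reg}$. Hence $\|f'\|^2=\|f\|+\vartheta$ in every unitary representation. For $\epsilon\le1$ we obtain
\[
\|f'(U)\|\le(1+\epsilon)\|f'\|_{\rm reg}\quad\Longrightarrow\quad\|f(U)\|\le(1+6|\Ball_k|^2\epsilon)\|f\|_{\rm reg}.
\]

Let $k_0\in[10t,20t)$ be a power of two, and let $f\ne0$ be scalar and supported on $\Ball_{k_0}$. Apply the step for $k=k_0/2,k_0/4,\dots,1$. Since $|\Ball_k|\le(2r+1)^k$, the final polynomial has coefficient size $e^{O(t)}=(\log n)^{O(1)}$. Apply (F2) to it with $\epsilon=\prod_k(6|\Ball_k|^2)^{-1}=(\log n)^{-O(1)}$. For large $n$, this gives $\|f(U)\|\le2\|f\|_{\rm reg}$ except with probability at most $e^{-\sqrt n}$.

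The unit sphere of $\C^{\Ball_{k_0}}$ has a $\tfrac12$-net with at most $5^{2|\Ball_{k_0}|}=\exp((\log n)^{O(1)})$ points. Some $U$ therefore satisfies the last inequality on the whole net. By (F1) and the Cauchy--Schwarz inequality, $\|f\|_{\rm reg}\le(k_0+1)^{3/2}$ on the unit sphere. Passing from the net to the sphere costs a factor of two, so $\|f(U)\|\le4(k_0+1)^{3/2}$ for every unit vector $f$. Choosing $f_g$ proportional to the complex conjugate of $zU_gz'^*$ bounds the sum in the lemma by $16(k_0+1)^3$.
\end{proof}

\begin{proposition}\label{prop:free}
For large $n$ and generic $A$, the following holds uniformly over subspaces $\Z$ of dimension at most $\bar c$. The number of words $a\in\W_{4t}$ for which $\Z G_a$ is not free is $O(t^4\varrho^{3t})$.
\end{proposition}
\begin{proof}
First take $G=U$ from Lemma~\ref{lem:unit}, and a complex subspace with orthonormal basis $z_1,\dots,z_c$. Let $\Gamma_a$ be the Gram matrix of the rows $z_iU_aU_v$, with $v$ admissible and $|v|\le t$. Its entries are
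\[
z_i\,U_{aga^{-1}}\,z_{i'}^*,\qquad g=vv'^{-1}.
\]
For $v=v'$ they agree with those of the identity matrix.

For $v\ne v'$ we have $g\ne1$, so the centralizer of $g$ is a cyclic group $\langle g_0\rangle$, and $|g_0^k|\ge|k|$. If $a,a'\in\W_{4t}$ give the same conjugate of $g$, then $a^{-1}a'$ lies in this group and has length at most $8t$. Thus $a\mapsto aga^{-1}$ is at most $(16t+1)$-to-one, with values in $\Ball_{10t}$. Lemma~\ref{lem:unit} gives, in the Frobenius norm,
\[
\sum_{a\in\W_{4t}}\|\Gamma_a-I\|_{\rm F}^2=O(\bar c^{\,2}\varrho^{2t}t^4)=O(t^4\varrho^{3t}).
\]
Every singular $\Gamma_a$ contributes at least $1$. This proves the bound for $U$.

Now fix $c\le\bar c$ and a subset of $\W_{4t}$ whose size exceeds this bound. Consider the complex pairs $(G,\Z)$, with $\dim\Z=c$, for which the rows $z_iG_aG_v$ are dependent for each $a$ in the subset. They form a Zariski closed set. The Grassmannian is projective, so the projection of this set to $G\in\C^{rn^2}$ is Zariski closed. The projection omits $U$, and hence meets $\R^{rn^2}$ in a proper algebraic subset. There are only finitely many choices of $c$ and of the subset.
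\end{proof}

\subsection{Nonlinear abstractions}

\begin{proposition}\label{prop:drift}
Let $n$ be large and $A$ generic. Let subspaces $\Z_\sigma$ satisfy~\eqref{eq:game} on the paths from a mode $s_0$ with at most $\ell+2n+1$ edges. Then $\dim\Z_\sigma<m\ell+\mu$ for some $\sigma$.
\end{proposition}
\begin{proof}
Suppose that all dimensions are at least $m\ell+\mu$. Run Parry's chain from $s_0$, and let $\Z(k)$ be the subspace reached after $k$ edges. Fix $0\le k\le2n$ and condition on the first $k$ edges. Choose $\Z'\subset\Z(k)$ of dimension $\min\{\dim\Z(k),\bar c\}$. Write the next $\ell+1$ labels as $abj$, with $|a|=4t$ and $|b|=t+L$, and put $\Y=\T_a\Z'$.

By~\eqref{eq:game}, $\T_b\Y\subset\Z(k+\ell)$. Moreover, $\dim\T_b\Y\ge\mu$. Indeed, if $\Z'=\Z(k)$, this inclusion has codimension at most $m\ell$. Otherwise $\dim\Z'=\mu(\ell+1)$, and the $\ell$ letters of $ab$ remove at most $\mu\ell$ dimensions.

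Since $\Y\subset\Z'G_a$, Proposition~\ref{prop:free} and~\eqref{eq:parry} show that $\Y$ is free except with probability $O(t^4\varrho^{-t})$. Condition further on a word $a$ for which $\Y$ is free. By Proposition~\ref{prop:def} and~\eqref{eq:parry}, the word $bj$ is deficient with probability at most
\[
\bar c\,n\,\gamma\varrho^{-(t+L+1)}=O(\varrho^{-t/2}).
\]
Both probabilities tend to zero as $n\to\infty$.

Outside these two events, $\Z(k+\ell)H_j=\R^{1\times\mu}$, so $\T_j$ removes exactly $\mu$ dimensions from $\Z(k+\ell)$. By~\eqref{eq:game}, the dimension then changes by at most $m-\mu=-d\le-1$. In all cases it changes by at most $m$. Hence, for large $n$,
\[
\mathbb E\dim\Z(k+\ell+1)\le\mathbb E\dim\Z(k+\ell)-\tfrac12 .
\]
Summing over $k=0,\dots,2n$ gives a total decrease greater than $n$. This is impossible for subspaces of $\R^{1\times n}$.
\end{proof}

Lemma~\ref{lem:lin} and Proposition~\ref{prop:drift} show that every regular abstraction satisfies
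\[
n-\hat n<m(\ell+1)+\mu=m\log_\varrho n+O(\log\log n).
\]
This proves Theorem~\ref{thm:main}(b).

\subsection{Linear abstractions}

The next two propositions give Theorem~\ref{thm:main}(c).

\begin{proposition}\label{prop:P}
For every $n$ and generic $A$, each solution of~\eqref{eq:match} has $n-\hat n<rm/(r-1)$.
\end{proposition}
\begin{proof}
Let $\X=\im P$ and $k=\dim\X\le\hat n$. We may assume $n-k>m$. Since $\im D_1\subset\X+\im B_1$, the space $\X$ meets nontrivially the span of $\im B_1$ and the first column of $D_1$. That span has dimension $m+1\le n-k$. So $k\ge1$, and $\X$ belongs to a subvariety of the Grassmannian of dimension less than $k(n-k)$.

For fixed $\X$, the inclusions $A_j\X\subset\X+\im B_j$ impose at least $rk(n-k-m)$ independent linear conditions on $A$. For generic $A$ we must therefore have $r(n-k-m)<n-k$, which gives the claim.
\end{proof}

\begin{proposition}
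For large $n$ and generic $A$, every regular linear abstraction has $n-\hat n\le O(1)$.
\end{proposition}
\begin{proof}
Let $\mathcal P_s$ be the span of all $x$ such that $V_s(x,\hat x)=0$ for some $\hat x$. Put $\Y_s=\mathcal P_s^\perp$ and $c=\min_s\dim\Y_s$. Lemma~\ref{lem:pi} gives $\mathcal P_s\subset\im\pi_s$, so $n-\hat n\le c$. Each space $\X_\sigma$ in the proof of Lemma~\ref{lem:lin} lies in some $\mathcal P_s$. Thus $\dim\Z_\sigma\ge c-m$ there, and Proposition~\ref{prop:drift} gives $c=O(\log n)$.

For $s\to s'$, inequality~\eqref{eq:dec} gives $A_s\mathcal P_s\subset\mathcal P_{s'}+\im B_s$. Equivalently,
\[
\big(\Y_{s'}\cap(\im B_s)^\perp\big)A_s\subset\Y_s .
\]
Hence $\dim\Y_{s'}\le\dim\Y_s+m$, and strong connectivity places all these dimensions between $c$ and $c+m|S|$. The same inclusion now shows that
\[
\Y_s^\circ:=\{z\in\Y_s:\ zG_s\in\Y_{s'}\text{ whenever }s\to s'\}
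\]
has codimension $O(1)$ in $\Y_s$.

Put $\Y=\sum_s\Y_s$, $k=\dim\Y=O(\log n)$, and $\Y^{(j)}=\sum_{\bar s=j}\Y_s^\circ$. Then $\Y^{(j)}\subset\Y$ and $\Y^{(j)}G_j\subset\Y$. Some mode $s$ has two successors $s',s''$, and their labels differ. The intersection $\Y_{s'}\cap\Y_{s''}$ contains $\Y_s^\circ G_s$. So the surjective addition map $\bigoplus_j\big(\sum_{\bar s=j}\Y_s\big)\to\Y$ has a kernel of dimension at least $c-O(1)$. It follows that
\[
\sum_j\dim\Y^{(j)}\ge k+c-O(1).
\]

On the other hand, a $k$-dimensional space $\Y$ with $r$ subspaces $\Y^{(j)}$ depends on at most $kn+rk^2$ parameters. If $\sum_j\dim\Y^{(j)}>k$, the inclusions $\Y^{(j)}G_j\subset\Y$ impose at least $(k+1)(n-k)$ independent linear conditions on $G$. Generic $G$ admits no such configuration when $n>(r+1)k^2+k$, which holds for large $n$. Therefore $\sum_j\dim\Y^{(j)}\le k$, and $c=O(1)$.
\end{proof}

\section{Example}

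Each bus of the power network in~\cite[Sec.~V]{source} has one control, one internal input, two outputs and two modes. Consider a subsystem of order $n\ge16$ with these numbers of inputs, outputs and labels. Let Assumption~\ref{ass:rank} hold, and let $A_1,A_2$ be generic matrices for which~\eqref{eq:lmi} is feasible.

If the mode is frozen, Remark~\ref{rem:lti} saves $\lfloor n/2\rfloor-1$ states. Under switching, Proposition~\ref{prop:P} shows that the equations~\eqref{eq:match} save at most one state, however large $n$ is. For arbitrary switching, \eqref{eq:L} reads $2^{L+2}\le n$, so Theorem~\ref{thm:con} saves $\lfloor\log_2n\rfloor-3$ states. At $n=1024$, these three numbers are $511$, $1$ and $7$. As $n\to\infty$, no regular abstraction saves more than $\log_2n+O(\log\log n)$ states.

A fixed dwell time changes only the coefficient of the logarithm. For a dwell time of five steps, $\varrho^5=\varrho^4+1$, so $\varrho\approx1.3247$. The optimal saving is then asymptotic to $\log_\varrho n\approx2.46\log_2n$.

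\section{Conclusions}

Under Assumptions~\ref{ass:graph} and~\ref{ass:rank} and the inequalities~\eqref{eq:lmi}, the smallest regular abstraction of a generic switched linear subsystem saves $(1+o(1))\,m\log_\varrho n$ states. Scheduling on recent modes attains this saving without changing the small-gain condition, while linear abstractions save a bounded number of states.

A larger reduction therefore requires leaving this setting. One can exploit special relations among the state matrices, such as low-rank differences between the modes. One can also weaken~\eqref{eq:dec} to allow an output error when $w=\hat w$ and $\hat u=0$. We have not determined whether the $O(\log\log n)$ term can be replaced by a constant, or whether the lower bound extends to abstractions that are merely continuous.

\end{document}
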